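# Limits of the exact subdifferential formulas for a minimal time function with disturbance

Claude

*Autonomous unpublished manuscript*

**Abstract** Sun and He expressed the Fréchet and proximal subdifferentials of a minimal time function through normal cones to its sublevel sets, without interiority or calmness assumptions. We study how far these formulas extend when the constant dynamics $U$ is opposed by a disturbance $W$, so that the Hamiltonian need not be convex. In $\mathbb R^n$, $n\ge3$, we give an example with $U$ smooth and $W$ an arbitrarily small ball in which a sublevel set is a half-space, the function is calm at every boundary point, and it has no Fréchet subgradient at any of them. On the other hand, if the Hamiltonian is $C^1$ where it is positive, then on every positive level set the Fréchet formula holds at $\mathcal H^{n-1}$-almost every point near which the function is Lipschitz. For $n\ge3$, three further smooth examples limit this theorem. Hölder continuity of order below $1/2$ does not suffice, the exceptional set can have dimension $n-1$, and the proximal analogue is false.

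**Keywords** Subdifferential · Normal cone · Minimal time function · Differential game

## 1 Introduction

Let $S$ be a nonempty closed subset of $\mathbb R^n$, $n\ge2$, with distance function $d_S$, and let $U,W\subset\mathbb R^n$ be nonempty compact convex sets. Consider the system
$$y'(s)=u(s)+w(s),\qquad y(0)=x,\qquad u(s)\in U,\quad w(s)\in W.$$
The control $u(\cdot)$ responds to the measurable disturbance $w(\cdot)$ through a nonanticipating strategy. Put
$$v(x,t):=\inf_{\text{strategies}}\ \sup_{w(\cdot)}\ \min_{0\le s\le t}\min\{1,d_S(y(s))\}.$$
The minimal time function is defined by
$$\Gamma(x)=\Gamma_{S|U,W}(x):=\inf\{t\ge0: v(x,t)=0\}.\tag{1.1}$$
By [9, Theorem 1], this is the least time within which arrival in $S$ can be guaranteed. When $W=\{0\}$, it is the usual minimal time function
$$\Gamma_{S|U}(x)=\inf\{t\ge0:S\cap(x+tU)\ne\emptyset\}.$$

Let $\Im_U$ and $\Im_W$ be the support functions of $U$ and $W$. The Hamiltonian of the problem is
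$$H(\xi):=\Im_U(-\xi)-\Im_W(\xi).$$
Write $S(r):=\{\Gamma\le r\}$. For a point $x$ with $0<r:=\Gamma(x)<\infty$, we consider the formulas
$$\partial^F\Gamma(x)=N^F_{S(r)}(x)\cap\{\xi:H(\xi)=1\},\tag{1.2}$$
$$\partial^P\Gamma(x)=N^P_{S(r)}(x)\cap\{\xi:H(\xi)=1\}.\tag{1.3}$$

For $W=\{0\}$, these formulas were obtained under successively weaker hypotheses. Colombo and Wolenski [5] assumed $0\in\operatorname{int}U$, which makes $\Gamma$ Lipschitz. Jiang and He [11] needed only calmness of $\Gamma$ at $x$. Sun and He [18] removed calmness as well, in any normed space. Related results concern singular and limiting subgradients [14], target functions [10], collections of velocity sets [16], and differential inclusions [15,19]. None of these works includes a disturbance.

After [18], it is natural to ask whether convexity of the Hamiltonian can also be removed. An elementary argument shows that it cannot be removed at every point (Proposition 2.1). However, the failure in that argument is confined to a corner of the level set, where two smooth fronts meet. This leaves open whether the formulas hold where the level set is smooth, and how much of a level set can be exceptional. Rademacher's theorem does not decide this for a prescribed level, even when $\Gamma$ is Lipschitz.

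We prove the following results. In all the examples $n\ge3$, $W$ is a ball, and $U$ is a smooth convex body of positive curvature.

1. Both formulas can fail at **every** point of a level set that is a hyperplane, although $\Gamma$ is calm at all these points and the disturbance is arbitrarily small. They can also fail on a set of positive $\mathcal H^{n-1}$ measure in a level set when $\Gamma$ is locally Hölder of any prescribed order below $1/2$ (Theorem 3.1).
2. If $H$ is $C^1$ on $\{H>0\}$, then for **every** $r>0$, formula (1.2) holds at $\mathcal H^{n-1}$-almost every point of $\{\Gamma=r\}$ near which $\Gamma$ is Lipschitz (Theorem 3.2).
3. Even for Lipschitz $\Gamma$, the exceptional set can have Hausdorff dimension $n-1$ in every positive level set (Theorem 3.3).
4. Even for Lipschitz $\Gamma$, formula (1.3) can fail on a set of positive $\mathcal H^{n-1}$ measure in a level set (Theorem 4.1).

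Thus, for smooth games, the Fréchet formula of [5] survives almost everywhere on each level. The improvements in [11,18] and the proximal formula do not survive even in this weaker sense.

For convex Hamiltonians, the equality $H=1$ on subgradients goes back to Barron and Jensen [3]. The closest result to Theorem 3.2 that we know is due to Monneau [13], who derives a normal derivative from a tangential one when the Hamiltonian is strictly convex. In the nonconvex case, viscosity solutions need not have global characteristics [17]. We replace them by an infinitesimal backward characteristic, which exists at every point (Lemma 3.3). That lemma was suggested by the averaging of gradients in Evans's adjoint method [6]. Its proof uses a doubling of variables in the spirit of Barles's weak Bernstein method [2].

Section 2 collects notation and comparison tools. The Fréchet formula is treated in Section 3 and the proximal formula in Section 4.

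## 2 Preliminaries

Our notation for nonsmooth analysis follows [4,18]. We write $|\cdot|$ for the Euclidean norm, $\mathbb B(x;\delta)$ for an open ball, $e_1,\dots,e_n$ for the standard basis, and $a^+:=\max\{a,0\}$.

A vector $\xi$ belongs to the Fréchet subdifferential $\partial^Ff(x)$ if
$$f(x+h)\ge f(x)+\langle\xi,h\rangle+o(|h|).$$
It belongs to the proximal subdifferential $\partial^Pf(x)$ if the same holds with $O(|h|^2)$ in place of $o(|h|)$. The normal cones $N^F$ and $N^P$ are the corresponding subdifferentials of indicator functions. Supergradients are the elements of $\partial^+f(x):=-\partial^F(-f)(x)$. We call $f$ calm at $x$ if $f(x+h)-f(x)=O(|h|)$.

For locally Lipschitz $f$, the Clarke gradient $\partial^Cf(x)$ is the convex hull of the limits of $\nabla f(y)$ as $y\to x$. It is upper semicontinuous in $x$ and contains $\partial^Ff(x)$ and $\partial^+f(x)$.

A lower semicontinuous function is a *supersolution* if $H\ge1$ on all its Fréchet subgradients. A continuous function is a *subsolution* if $H\le1$ on all its supergradients. A *solution* is both.

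The function $v$ is the unique bounded uniformly continuous viscosity solution of
$$v_t+H^+(\nabla v)=0,\qquad v(\cdot,0)=\min\{1,d_S\};\tag{2.1}$$
see [7,12]. We use the following standard facts from [1,8].

- Comparison holds for bounded semicontinuous sub- and supersolutions of (2.1).
- Since $H^+$ is positively homogeneous, sub- and supersolutions of the equation in (2.1) are preserved by composition with continuous nondecreasing functions.
- Viscosity inequalities pass to locally uniform and half-relaxed limits.
- A continuous supremum of subsolutions is a subsolution.

The first two lemmas are routine consequences of these facts.

**Lemma 2.1** *The following hold.*

(a) *$\Gamma$ is lower semicontinuous and vanishes exactly on $S$. If $0<\Gamma(x)<\infty$, then $H\ge1$ on $\partial^F\Gamma(x)$ and $H\le1$ on $\partial^+\Gamma(x)$.*

(b) *If $f\ge0$ is lower semicontinuous on $\mathbb R^n$ and is a supersolution outside $S$, then $\Gamma\le f$.*

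(c) *If $g$ is a Lipschitz subsolution on $\mathbb R^n$ and $g\le0$ on $S$, then $g\le\Gamma$.*

*Proof* (a) The function $v$ is continuous and nonincreasing in $t$. Hence $O:=\{v>0\}=\{(x,t):t<\Gamma(x)\}$ is open, and the first assertion follows.

The solutions $\min\{kv,1\}$ have half-relaxed limits $1_O$ and $1_{\overline O}$ as $k\to\infty$. These limits are therefore a supersolution and a subsolution of the equation in (2.1). If a $C^1$ function $\varphi$ touches $\Gamma$ from below at $x$, then $1_O(y,t)-\varphi(y)+t$ has a local minimum at $(x,\Gamma(x))$, so $H^+(\nabla\varphi(x))\ge1$. If $\varphi$ touches from above, then $1_{\overline O}(y,t)-\varphi(y)+t$ has a local maximum there, so $H^+(\nabla\varphi(x))\le1$.

(b) We may redefine $f$ as $0$ on $S$. Outside $S$ we have $f>0$, since $0$ would be a subgradient at a zero of $f$. Thus the characteristic function of $\{t<f(x)\}$ dominates $v$ at $t=0$.

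Let $(\xi,\tau)$ be a Fréchet subgradient of this characteristic function at $(x,t)$, with $t>0$. If $\tau\ge0$, then $\tau+H^+(\xi)\ge0$. If $\tau<0$, then $t=f(x)$, $x\notin S$, and $\xi/|\tau|\in\partial^Ff(x)$, which gives the same inequality. By comparison, $v(x,t)=0$ for $t\ge f(x)$.

(c) Let $L>0$ be a Lipschitz constant of $g$. Then $\min\{1,(g(x)-t)^+/L\}$ is a subsolution of (2.1), and so it is at most $v$. □

**Lemma 2.2** *Let $f$ be continuous, let $S=\{f\le0\}$, and suppose that $f$ is a supersolution outside $S$. If $\omega\ge0$ and $f(\cdot+h)\le f+\omega$, then $\Gamma(\cdot+h)\le\Gamma+\omega$.*

*Proof* Put $F(y):=\min\{f^+(y),\Gamma(y-h)+\omega\}$. Let $y\notin S$ and $\xi\in\partial^FF(y)$. If $F(y)=f(y)$, then $\xi\in\partial^Ff(y)$. Otherwise $f(y)>\omega$, so $y-h\notin S$, and $\xi\in\partial^F\Gamma(y-h)$. In both cases $H(\xi)\ge1$. Lemma 2.1(b) gives $\Gamma\le F$. □

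The analogue of $0\in\operatorname{int}U$ is the condition
$$-W\subset\operatorname{int}U,\qquad\text{equivalently,}\qquad m:=\min_{|\xi|=1}H(\xi)>0.\tag{2.2}$$
Under (2.2), Lemmas 2.1 and 2.2 with $f=d_S/m$ show that $\Gamma$ is finite and Lipschitz.

Call $(U,W)$ a *smooth pair* if $W$ is a closed ball centered at $0$ and $U$ is a convex body with $C^\infty$ boundary of positive curvature. Every positively homogeneous function $H$ that is $C^\infty$ outside $0$ is the Hamiltonian of a smooth pair. Indeed, for large $R$ the Hessian of $H+R|\cdot|$ at each $\xi\ne0$ is positive definite on $\xi^\perp$. We then let $W$ have radius $R$ and define $U$ by $\Im_U(-\xi)=H(\xi)+R|\xi|$. In the examples it therefore suffices to specify $H$.

**Proposition 2.1** *For a given pair $(U,W)$, formula (1.2) holds for all closed targets and all $x$ with $0<\Gamma(x)<\infty$ if and only if $\{H\le1\}$ is convex. The same is true of (1.3).*

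*Proof* If $\{H\le1\}$ is convex, its gauge $H^+$ has the form $\Im_{U'}(-\,\cdot)$ for a compact convex set $U'\ni0$. Uniqueness in (2.1) gives $\Gamma=\Gamma_{S|U'}$. Both formulas then follow from [18, Theorems 3.1 and 4.1].

Otherwise there are $p\ne q$ with $H(p)=H(q)=1$ and $H>1$ on the open segment between them. Homogeneity forces $p$ and $q$ to be linearly independent. The function $f=\max\{\langle p,\cdot\rangle,\langle q,\cdot\rangle\}$ is a solution, so $\Gamma=f^+$ for $S=\{f\le0\}$. Where $\langle p,x\rangle=\langle q,x\rangle>0$, the vector $(p+q)/2$ is a proximal subgradient at which $H>1$. □

## 3 The Fréchet subdifferential under disturbance

We begin with the counterexamples, for which $n\ge3$. They are built from narrow ridges that travel ahead of a flat front. Each ridge shortens from both ends and loses its lead just before time $1$.

Given $a,\ell>0$, $b\in(0,1]$ and $c\in(0,1/4]$, define
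$$A(s):=b\min\{s+\ell,(3\ell-s)^+\},\qquad Q(s):=\min\{1,(1-s/\ell)^+\},$$
$$T(s):=\min\{a,\operatorname{dist}(s,[-8c,0]+16c\mathbb Z)\},$$
$$D(x):=\min\{a,(-cx_3-\operatorname{dist}(x_1,16c\mathbb Z))^+\}.$$
With $\psi(x_1,x_2,x_3):=A(x_2)-Q(x_2)T(x_1-cx_3)$, put
$$\underline\beta(x):=\max\{\psi(x_1,x_2,x_3),\psi(-x_1,-x_2,x_3)\},$$
$$\overline\beta(x):=A(|x_2|)-Q(|x_2|)D(x).$$
We call $(\underline\beta,\overline\beta)$ a *block*. Its translate by $o=(o_1,o_2)$ in the first two variables is the block *centered at $o$*. A block is *admissible* for $H$ if $x_3+\underline\beta$ is a subsolution and $x_3+\overline\beta$ is a supersolution.

**Lemma 3.1** *Every block has the following properties.*

(a) *Both functions vanish for $|x_2|\ge3\ell$ and take values in $[-a,2b\ell]$. They are Lipschitz in $x_1,x_2,x_3$ with constants $1$, $b+a/\ell$, $c$, respectively.*

(b) *We have $\underline\beta\ge-c|x_3|$ everywhere, and $\underline\beta\le\overline\beta$ for $x_3\ge-2$.*

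(c) *Let $\chi$ be a smooth odd nondecreasing function that equals $c$ on $[b/2,\,2(b+a/\ell)]$. Then the block is admissible for*
$$H_\chi(\xi):=\xi_3+\xi_1\chi(\xi_2/|\xi|).\tag{3.1}$$

*Proof* Part (a) follows directly from the definitions.

(b) Suppose first that $x_3=0$. If $|x_2|\ge\ell$, one of the two functions defining $\underline\beta$ equals $A(|x_2|)\ge0$. If $|x_2|\le\ell$, both numbers $A(\pm x_2)$ are nonnegative and one of the numbers $T(\pm x_1)$ is zero. Hence $\underline\beta\ge0$ on $\{x_3=0\}$, and the first inequality follows from (a).

For the second, note that $A(\pm x_2)\le A(|x_2|)$ and $Q(\pm x_2)\ge Q(|x_2|)$. It remains to check that $T(\pm x_1-cx_3)\ge D(x)$. If $D(x)>0$, periodicity allows us to assume $|x_1|<-cx_3\le2c$. Then both numbers $\pm x_1-cx_3$ lie in $[-cx_3-|x_1|,\,4c]$, where $T(s)=\min\{a,s\}$.

(c) Let $\xi$ be a supergradient of $x_3+\psi$ at $x$. If $x_2\ge\ell$, then $\xi_1=0$ and $\xi_3=1$, so $H_\chi(\xi)=1$. In the open set $\{x_2<\ell\}$, the gradient satisfies, almost everywhere,
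$$|\xi_1|\le1,\qquad b\le\xi_2\le b+a/\ell,\qquad \xi_3=1-c\xi_1,\qquad \xi_i=0\quad(i>3).$$
These conditions define a closed convex set, so they also hold for supergradients. They imply $1/4\le\xi_1^2+\xi_3^2\le3$, and hence
$$b/2\le\xi_2/|\xi|\le2(b+a/\ell).$$
Thus $H_\chi(\xi)=\xi_3+c\xi_1=1$. Since $H_\chi$ is unchanged when $\xi_1$ and $\xi_2$ both change sign, $x_3+\underline\beta$ is a maximum of two subsolutions.

The function $D$ is nonincreasing in the directions $e_3\pm ce_1$. Therefore $f=x_3+\overline\beta$ satisfies
$$f\big(x-t(e_3\pm ce_1)\big)\le f(x)-t\qquad(t\ge0).\tag{3.2}$$
It follows that $\xi_3\ge1+c|\xi_1|$ for every subgradient $\xi$ of $f$. Also $|\xi_2|/|\xi|\le b+a/\ell$, so $|\chi(\xi_2/|\xi|)|\le c$. Hence $H_\chi(\xi)\ge1$. □

**Lemma 3.2** *Fix a Hamiltonian $H$ and $\varepsilon\in(0,1)$. Suppose that for every $k\ge1$ and all sufficiently large integers $N$ we are given an admissible block with*
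$$a/c\le1/N,\qquad 6\ell N\lceil16cN\rceil\le2^{-k}\varepsilon.\tag{3.3}$$
*Then there are integers $N_k\to\infty$, a set $F\subset(0,1)$ of measure at least $1-\varepsilon$, and a closed target $S$ with the following properties. Here $a_k,b_k,\ell_k$ are the parameters given for $(k,N_k)$.*

(a) *$S=\{f\le0\}$, where $f=1+x_3+\sum_j\overline\beta_j$ is a continuous supersolution. The $\overline\beta_j$ come from translates of the given blocks and are supported in disjoint slabs $\{x_2\in I_j\}$.*

(b) *$S(1)\subset\{x_3\le0\}$.*

(c) *If $x_3=0$ and $x_2\in F$, then $\Gamma(x)=1$, and for each $k$ there is a point $y$ with*
$$0<|y-x|\le4/N_k,\qquad \Gamma(y)-\Gamma(x)-\langle e_3,y-x\rangle\le b_k\ell_k-a_k.\tag{3.4}$$

*Proof* We remove closed intervals from $(0,1)$ in stages. Before stage $k$, the remaining set is a finite union of open intervals. Choose $N=N_k>k$ so large that the block for $(k,N)$ is given and all these open intervals are longer than $2/N$.

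Let $m=\lceil16cN\rceil$. In the interior of each grid interval $[i/N,(i+1)/N]$ contained in the remaining set, choose $m$ disjoint closed intervals of length $6\ell$, and remove them. By (3.3) this is possible, and the total length removed at this stage is at most $2^{-k}\varepsilon$. To these $m$ intervals attach blocks whose centers have first coordinates $1/N,\dots,m/N$ and second coordinates equal to the midpoints. Let $F$ be the set that remains after all stages.

Enumerate the blocks, and put
$$f:=1+x_3+\sum_j\overline\beta_j,\qquad g:=1+x_3+\sum_j\underline\beta_j,\qquad S:=\{f\le0\}.$$
The slabs are disjoint, and $a_k,\ell_k\le1/(4N_k)$. Hence both series converge uniformly. Their partial sums give supersolutions and Lipschitz subsolutions, respectively. This proves (a).

We have $g\le f$ for $x_3\ge-2$ and $g<0$ for $x_3<-2$, so $g\le0$ on $S$. Apply Lemma 2.1(c) to the partial sums of $g$, each lowered by its uniform distance from $g$. Together with Lemmas 2.1(b) and 3.1(b), this gives
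$$1+x_3-|x_3|/4\le g\le\Gamma\le f^+.$$
Part (b) follows, and so does the equality $\Gamma(x)=1$ in (c).

Given such an $x$ and a stage $k$, there are a block of that stage with center $o$ and an integer $i$ such that
$$|o_2-x_2|\le2/N,\qquad |o_1+16ci-x_1|\le1/N.$$
At $y=(o_1+16ci,\,o_2,\,-a/c,\,x_4,\dots,x_n)$ we have $f(y)=1+y_3+b\ell-a\ge0$. This proves (3.4). □

We can now show that neither calmness nor continuity saves the formulas.

**Theorem 3.1** *Let $n\ge3$. There are smooth pairs $(U,W)$, arbitrarily close to $(\{-e_3\},\{0\})$ in Hausdorff distance, such that $H(e_3)=1$ and the following hold.*

(a) *There is a closed target for which*
$$S(1)=\{x_3\le0\},\qquad\{\Gamma=1\}=\{x_3=0\}.$$
*At every point $x$ of this hyperplane, $\Gamma$ is calm and $\partial^F\Gamma(x)=\partial^P\Gamma(x)=\emptyset$, whereas the right sides of (1.2) and (1.3) equal $\{e_3\}$.*

(b) *For each $\alpha\in(0,1/2)$ there is a closed target for which $\Gamma$ is finite and locally $\alpha$-Hölder, and both formulas fail on a subset of $\{\Gamma=1\}$ of positive $\mathcal H^{n-1}$ measure.*

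*Proof* Let $\chi_0$ be smooth, odd and nondecreasing, with $\chi_0=1$ on $[1/2,\infty)$. Let $(U_1,W_1)$ be a smooth pair with Hamiltonian $\xi_1\chi_0(\xi_2/|\xi|)$. For $c\in(0,1/4]$, the pair
$$U=-e_3+cU_1,\qquad W=cW_1$$
has Hamiltonian $H=H_{c\chi_0}$. By Lemma 3.1(c), every block with this $c$ and with $b=1$ is admissible.

(a) Choose positive numbers $a_j\to0$ and points $o^j\in\mathbb R^2$ with distinct second coordinates so that every point of $\mathbb R^2$ lies in infinitely many discs $\mathbb B(o^j;a_j)$. For instance, cover $[-k,k]^2$ by finitely many open discs of radius $1/k$ for each $k$, and perturb the centers.

Let $D_j$ be the function $D$ with parameters $a_j,c$, translated by $o^j$. Define
$$f(x):=\begin{cases}1+x_3-D_j(x),&x_2=o_2^j\text{ for some }j,\\ 1+x_3,&\text{otherwise},\end{cases}\qquad S:=\{f\le0\}.$$
Since $a_j\to0$, the function $f$ is lower semicontinuous, and $S$ is closed. Moreover, $f$ satisfies (3.2) and $H(\xi)\ge\xi_3-c|\xi_1|$. Thus $f$ is a supersolution, and $\Gamma\le f^+$.

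For a lower bound, fix $J$. Choose $\ell\le1/J$ so small that the intervals $[o_2^j-3\ell,o_2^j+3\ell]$, $j\le J$, are disjoint. Take the blocks centered at $o^j$ with parameters $a_j$, $\ell$, $b=1$ and $c$. Then
$$g_J:=1+x_3+\sum_{j\le J}\underline\beta_j-2\ell-\sup_{j>J}a_j$$
is a Lipschitz subsolution, and it is negative for $x_3<-2$.

For $x_3\ge-2$ we have $g_J\le f$. On the hyperplane $\{x_2=o_2^j\}$ with $j\le J$, this follows from $\underline\beta_j\le\overline\beta_j=\ell-D_j$. Elsewhere it follows from $\sum_{j\le J}\underline\beta_j\le2\ell$. Hence $g_J\le0$ on $S$, and $g_J\le\Gamma$. Letting $J\to\infty$ and using Lemma 3.1(b), we obtain
$$1+x_3-c|x_3|\le\Gamma(x)\le f^+(x)\le(1+x_3)^+.\tag{3.5}$$
This identifies $S(1)$ and $\{\Gamma=1\}$, and it proves calmness.

Let $x_3=0$. By (3.5), $e_3\in\partial^+\Gamma(x)$, so $\partial^F\Gamma(x)\subset\{e_3\}$. For infinitely many $j$, the point
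$$y^j=(o_1^j,\,o_2^j,\,-a_j/c,\,x_4,\dots,x_n)$$
satisfies $|y^j-x|\le(1+1/c)a_j$ and $\Gamma(y^j)\le1+y_3^j-a_j$. Therefore $e_3\notin\partial^F\Gamma(x)$.

(b) Take $b=1$, $a=c/N$ and $\ell=N^{-1/\alpha}$. Since $1/\alpha>2$, condition (3.3) holds for large $N$. Apply Lemma 3.2 with $\varepsilon=1/2$.

At every $x$ with $x_3=0$ and $x_2\in F$, the vector $e_3$ belongs to the right sides of both formulas. For large $k$, the bound in (3.4) satisfies
$$\ell_k-a_k\le-\frac{c}{2N_k}\le-\frac c8|y-x|.$$
Hence $e_3\notin\partial^F\Gamma(x)$.

By Lemma 3.1(a), changing $x_2$ by $t$ changes each $\overline\beta_j$ by at most
$$2N^{-1}\min\{1,N^{1/\alpha}|t|\}\le2|t|^\alpha.$$
The supports are disjoint, so $|f(x+h)-f(x)|\le3|h|+4|h|^\alpha$. By Lemma 2.2, the finite function $\Gamma\le f^+$ satisfies the same estimate. □

The Lipschitz case is different. The reason is the following lemma, which requires no convexity.

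**Lemma 3.3** *Suppose that $H$ is $C^1$ on $\{H>0\}$ and that $f$ is a Lipschitz solution near $x$. Let $p$ be an element of largest norm in $\partial^Cf(x)$. Then $H(p)=1$, and $z:=\nabla H(p)$ satisfies*
$$f(x-sz)=f(x)-s+o(s)\qquad(s\downarrow0).$$

*Proof* Assume $x=0$ and $f(0)=0$, and let $L$ be a Lipschitz constant. The point $p$ is extreme in $\partial^Cf(0)$, so it is a limit of gradients of $f$ at points tending to $0$. In particular, $H(p)=1$. Put $R=2|p|>0$. The parallelogram law gives
$$|q+p|^2\le R^2-|q-p|^2\qquad\text{for }q\in\partial^Cf(0).\tag{3.6}$$

Fix $\varepsilon\in(0,1)$. Choose $\rho>0$ such that $H>0$ and $|\nabla H-z|<\varepsilon$ on $\mathbb B(p;2\rho)$. By (3.6) and upper semicontinuity, there are $\eta\in(0,R)$ and $\delta>0$ such that, whenever $|y|<\delta$ and $q\in\partial^Cf(y)$,
$$|q+p|\le R+\eta,\qquad\text{and}\qquad |q+p|\ge R-\eta\ \Longrightarrow\ |q-p|<\rho.\tag{3.7}$$

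Fix $s$ with $0<s<\delta/(2|z|+6)$. Define
$$\Psi(y):=\sqrt{|y-f(y)z|^2+\varepsilon^2s^2}+\varepsilon f(y)-2\varepsilon s,$$
$$\Omega:=\{y\in\mathbb B(0;\delta):\Psi(y)<0,\ f(y)>-s\}.$$
The open set $\Omega$ contains $0$. On $\overline\Omega$ we have
$$|f(y)|\le s,\qquad|y-f(y)z|\le3\varepsilon s,\qquad|y|<\delta/2.\tag{3.8}$$

We claim that $f(y)=-s$ for some $y\in\overline\Omega$. By (3.8), this gives $|f(-sz)+s|\le3L\varepsilon s$, which proves the lemma.

Suppose that the claim is false. Then $\Psi=0$ on $\partial\Omega$. For a large parameter $K$, let
$$\varphi(h):=(R-\eta)|h|+K|h|^2-\langle p,h\rangle,$$
$$G(y,y'):=f(y')-f(y)-\varphi(y'-y).$$
The first inequality in (3.7) gives $G\le2\eta|y'-y|-K|y'-y|^2$ for $y,y'\in\mathbb B(0;\delta)$. Consequently,
$$G\le\eta^2/K,\qquad\text{and}\qquad G>0\ \Longrightarrow\ 0<|y'-y|<2\eta/K.\tag{3.9}$$

Choose a point of differentiability $y_0\in\Omega$ with $|\nabla f(y_0)+p|>R-\eta/2$. Let $h_0$ have length $\eta/(4K)$ and the direction of $\nabla f(y_0)+p$. For large $K$,
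$$G(y_0,y_0+h_0)\ge\frac\eta2|h_0|-K|h_0|^2=\frac{\eta^2}{16K}.$$

Choose $M>0$, independent of $K$, with $e^{-M\Psi(y_0)}>16$. Let $(y,y')$ maximize
$$G(y,y')\,e^{-M\Psi(y)}\qquad\text{over }y\in\overline\Omega,\quad|y'-y|\le\delta/4.$$
The maximum exceeds $\eta^2/K$. By (3.9), $y\in\Omega$ and, for large $K$, $0<|y'-y|<\delta/4$. We may therefore vary each of the two points freely.

Varying $y'$ shows that $q:=\nabla\varphi(y'-y)$ belongs to $\partial^+f(y')$. Since $|q+p|=R-\eta+2K|y'-y|$, the subsolution property and (3.7) give
$$H(q)\le1,\qquad|q-p|<\rho.\tag{3.10}$$

To vary $y$, put
$$\mu:=MG(y,y')\in(0,M\eta^2/K],\qquad\nu:=\frac{y-f(y)z}{\sqrt{|y-f(y)z|^2+\varepsilon^2s^2}},$$
and let $\Delta:=f(y+h)-f(y)=O(|h|)$. Replacing $y$ by $y+h$ changes $G$ by
$$-\Delta+\langle q,h\rangle+o(|h|)$$
and changes $\Psi$ by
$$\langle\nu,h-\Delta z\rangle+\varepsilon\Delta+o(|h|).$$
Maximality therefore yields
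$$\lambda\Delta\ge\langle q-\mu\nu,h\rangle+o(|h|),\qquad\lambda:=1+\mu\varepsilon-\mu\langle\nu,z\rangle.$$
For large $K$ we have $\lambda>0$ and $\mu<\rho$. Then $(q-\mu\nu)/\lambda\in\partial^Ff(y)$, and homogeneity gives $H(q-\mu\nu)\ge\lambda$.

On the other hand, $|\nu|<1$, so the segment from $q$ to $q-\mu\nu$ lies in $\mathbb B(p;2\rho)$. By (3.10) and the mean value theorem,
$$H(q-\mu\nu)<1-\mu\langle z,\nu\rangle+\mu\varepsilon=\lambda.$$
This contradiction proves the claim. □

**Theorem 3.2** *Suppose that $H$ is $C^1$ on $\{H>0\}$. Let $S$ be any nonempty closed target and let $0<r<\infty$. Denote by $L_r$ the set of points of $\{\Gamma=r\}$ near which $\Gamma$ is Lipschitz. Then $\Gamma$ is differentiable at $\mathcal H^{n-1}$-almost every $x\in L_r$ with $N^F_{S(r)}(x)\ne\{0\}$, and (1.2) holds at $\mathcal H^{n-1}$-almost every $x\in L_r$.*

*In particular, if $U$ and $W$ are strictly convex and satisfy (2.2), then (1.2) holds $\mathcal H^{n-1}$-almost everywhere on every positive level set.*

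*Proof* Let $x\in L_r$. We always have $\partial^F\Gamma(x)\subset N^F_{S(r)}(x)$. If this cone is $\{0\}$, both sides of (1.2) are empty by Lemma 2.1(a). If $\Gamma$ is differentiable at $x$, then $H(\nabla\Gamma(x))=1$ and the cone is the ray generated by $\nabla\Gamma(x)$, so (1.2) holds again. It thus suffices to prove differentiability almost everywhere on
$$E:=\{x\in L_r:N^F_{S(r)}(x)\ne\{0\}\}.$$
For each $x\in E$, choose a unit normal $\xi_x$. The argument has three steps.

(i) *For any $E'\subset E$, almost every $x\in E'$ satisfies*
$$\operatorname{dist}(x+th,E')=o(t)\qquad\text{for all }h\in\xi_x^\perp.\tag{3.11}$$

For each $x\in E'$, there are a vector $e$ from a fixed countable dense subset of the unit sphere and an integer $m$ such that
$$\langle e,y-x\rangle\le|y-x|/2\qquad\text{for }y\in S(r)\cap\mathbb B(x;1/m).$$
Group the points according to $(e,m)$, and split each group into countably many pieces of diameter less than $1/m$. Each piece is the graph of a Lipschitz function over a subset of $e^\perp$.

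Extend this function to $e^\perp$. Apply Rademacher's theorem to the extension, and the Lebesgue density theorem to the closure of the original domain. At almost every point $x$ of the piece, this gives the estimate in (3.11) for all $h$ in some linear hyperplane. Since $E'\subset S(r)$, the functional $\xi_x$ is nonpositive on that hyperplane, which must therefore be $\xi_x^\perp$.

(ii) *At almost every point of $E$, all blow-ups agree with one linear function on a half-space.*

For $j,m\in\mathbb N$ and $z'\in\mathbb Q^n$, let
$$E(j,z',m):=\{x\in E:|\Gamma(x-sz')-r+s|\le s/j\ \text{ for }0\le s<1/m\}.$$
Discard the null sets given by (i) for these countably many sets. Fix a remaining point $x\in E$, and let $z$ be the vector supplied by Lemma 3.3. By that lemma and the Lipschitz property, there are rational vectors $z_j\to z$ and integers $m_j$ such that $x\in E(j,z_j,m_j)$ for every $j$.

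Let $g$ be any locally uniform subsequential limit of
$$y\longmapsto\frac{\Gamma(x+ty)-r}{t}\qquad(t\downarrow0).$$
Then $g$ is a Lipschitz solution on $\mathbb R^n$. For $h\in\xi_x^\perp$, (3.11) provides points $x_t=x+th+o(t)$ in $E(j,z_j,m_j)$. Applying the defining inequality of this set at $x_t$, with $ts$ in place of $s$, gives $|g(h-sz_j)+s|\le s/j$. Hence
$$g(h-sz)=-s\qquad(h\in\xi_x^\perp,\ s\ge0).\tag{3.12}$$

In particular, $z\notin\xi_x^\perp$. Since $x-sz\in S(r)$ for small $s>0$, we have $\langle\xi_x,z\rangle>0$. Put $\zeta:=\xi_x/\langle\xi_x,z\rangle$. By (3.12), $g=\langle\zeta,\cdot\rangle$ on the half-space $S':=\{\langle\zeta,\cdot\rangle\le0\}$. As $g$ is a solution, $H(\zeta)=1$.

(iii) *The same equality holds outside $S'$.*

If $y\notin S'$, normality of $\xi_x$ gives $x+ty\notin S(r)$ for small $t>0$, so $g(y)\ge0$. Apply Lemma 2.1 with target $S'$. Using the linear solution $\langle\zeta,\cdot\rangle$, we find that $\Gamma_{S'|U,W}=\langle\zeta,\cdot\rangle^+$. Using $g$, we find that
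$$g\le\Gamma_{S'|U,W}\le g^+.$$
Thus $g=\langle\zeta,\cdot\rangle$ everywhere. The limit does not depend on the subsequence, so $\Gamma$ is differentiable at $x$.

Finally, support functions of strictly convex compact sets are $C^1$ outside $0$, and (2.2) makes $\Gamma$ Lipschitz. This gives the last assertion. □

The exceptional set in Proposition 2.1 has dimension $n-2$ in each level. We next show that no dimension bound below $n-1$ holds in Theorem 3.2. The curves in the following lemma express the familiar John condition for the complement of a Cantor dust.

**Lemma 3.4** *Let $0<\lambda<1/2$. Let $C\subset[0,1]$ be the Cantor set generated by $t\mapsto\lambda t$ and $t\mapsto1-\lambda+\lambda t$, and let $Z=C\times C$. There are $\delta\in(0,1)$ and a nonnegative $1$-Lipschitz function $\phi$ on $\mathbb R^2$ such that $\phi=0$ on $Z$ and every supergradient of $\phi$ has norm at least $\delta$.*

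*Proof* The set $C$ is bounded, and each of its basic intervals has a central gap of fixed relative length. Hence there is $\kappa\in(0,1)$ such that every interval $[t-\rho,t+\rho]$ contains a point at distance at least $\kappa\rho$ from $C$.

Fix $y\in\mathbb R^2$. For $m\in\mathbb Z$, choose $t_m$ with $d_C(t_m)\ge\kappa2^m$, lying within $2^m$ of $y_1$ if $m$ is even and within $2^m$ of $y_2$ if $m$ is odd. Define
$$\gamma(3\cdot2^m):=\begin{cases}(t_m,t_{m-1}),&m\text{ even},\\(t_{m-1},t_m),&m\text{ odd}.\end{cases}$$
Interpolate affinely, and set $\gamma(0)=y$.

On $[3\cdot2^m,3\cdot2^{m+1}]$, one coordinate stays equal to $t_m$ and the other moves by at most $2^{m-1}+2^{m+1}$. So $\gamma$ is $1$-Lipschitz, and $d_Z(\gamma(s))\ge\delta s$ with $\delta:=\kappa/6$.

Now define
$$\phi(y):=\sup_\gamma\ \inf_{s\ge0}\big(d_Z(\gamma(s))-\delta s\big),$$
where $\gamma$ ranges over all $1$-Lipschitz curves on $[0,\infty)$ starting at $y$. The curve just constructed gives $\phi\ge0$, and $s=0$ gives $\phi\le d_Z$. Translating curves shows that $\phi$ is $1$-Lipschitz. Restarting a nearly optimal curve at time $t$ gives
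$$\max_{|y'-y|\le t}\phi(y')\ge\phi(y)+\delta t\qquad(t>0).$$
This proves the bound on supergradients. □

To arrange (2.2) in the remaining examples, fix a smooth function $\theta:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1/3]$ and $1$ on $[1/2,\infty)$. For a smooth positively homogeneous function $H_0$ on $\{\xi_3>0\}$, put
$$\widetilde H_0(\xi):=\theta(\xi_3/|\xi|)H_0(\xi)+\big(1-\theta(\xi_3/|\xi|)\big)|\xi|.\tag{3.13}$$
This function is smooth outside $0$ and agrees with $H_0$ where $\xi_3\ge|\xi|/2$. It is positive outside $0$ if $H_0>0$ where $\xi_3>|\xi|/3$.

**Theorem 3.3** *Let $n\ge3$. There are a smooth pair satisfying (2.2) and a closed target such that, for every $r>0$, both inclusions in each of (1.2) and (1.3) fail on a subset of $\{\Gamma=r\}$ of Hausdorff dimension $n-1$.*

*Proof* Take $\lambda_k\uparrow1/2$, and let $Z_k,\phi_k,\delta_k$ be given by Lemma 3.4. Every neighborhood of $0$ meets $Z_k$ in a set of dimension $\log4/\log(1/\lambda_k)$, which tends to $2$.

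For $k\ge1$, put $p_k=(2^{-k},0)$ and $\varepsilon_k=2^{-k-3}$. Define on $\mathbb R^2$
$$g_k(y):=\langle p_k,y\rangle-\tfrac12|p_k|^2+\varepsilon_k\phi_k(y-p_k),\qquad g:=\sup_kg_k.$$
These functions are $1$-Lipschitz. For $j\ne k$ we have $|p_j-p_k|\ge4\max\{\varepsilon_j,\varepsilon_k\}$, and so
$$g_j(p_k)-g_k(p_k)\le-\tfrac12|p_j-p_k|^2+\varepsilon_j|p_j-p_k|\le-4\varepsilon_k^2.$$
Thus $g=g_k$ on a neighborhood $V_k$ of $p_k$.

By summing bump functions with rapidly decreasing coefficients, choose a smooth $\sigma\ge0$ on $\mathbb R^2$ that is positive at every $p_k$ and vanishes outside $\bigcup_k\mathbb B(p_k;\varepsilon_k\delta_k)$. A supergradient $\zeta$ of $g_k$ satisfies $\varepsilon_k\delta_k\le|\zeta-p_k|\le\varepsilon_k$. The closed discs with centers $p_k$ and radii $\varepsilon_k$ are disjoint, so $\sigma(\zeta)=0$.

Let $H=\widetilde H_0$, where
$$H_0(\xi):=\xi_3\big(1+\sigma(\xi_1/\xi_3,\xi_2/\xi_3)\big),$$
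and put $f(x):=x_3+g(x_1,x_2)$. All sub- and supergradients of $f$ and of the functions $x_3+g_k$ lie in the cone $\{\xi_3\ge|\xi|/2\}$, where $H=H_0$. The function $f$ is a subsolution because it is the supremum of the subsolutions $x_3+g_k$. It is a supersolution because $\sigma\ge0$. Hence $\Gamma=f^+$ for $S=\{f\le0\}$.

Suppose that $\Gamma(x)=r>0$ and $(x_1,x_2)\in(p_k+Z_k)\cap V_k$. Since $\phi_k\ge0$ vanishes on $Z_k$,
$$\xi:=(p_k,1,0,\dots,0)\in\partial^P\Gamma(x),\qquad H(\xi)>1.$$
So $\xi$ belongs to the left sides of both formulas and to neither right side. The vector $\xi/H(\xi)$ belongs to both right sides. It belongs to neither left side, because every subgradient at $x$ has third coordinate $1$.

These points $x$ form a Lipschitz graph over $((p_k+Z_k)\cap V_k)\times\mathbb R^{n-3}$. The union of these graphs over $k$ has dimension $n-1$. □

## 4 The proximal subdifferential under disturbance

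Without disturbance, the Fréchet and proximal formulas hold under the same hypotheses. With disturbance they separate, since Theorem 3.2 has no proximal counterpart. The proof uses blocks with small slopes and much smaller speeds, so that each slab contains many ridges.

**Theorem 4.1** *Let $n\ge3$. There is a smooth pair satisfying (2.2) with the following property. For every $\varepsilon\in(0,1)$ there are a closed target $S$ and a set $F\subset(0,1)$ of measure at least $1-\varepsilon$ such that, whenever $x_3=0$ and $x_2\in F$,*
$$\Gamma(x)=1,\qquad e_3\in N^P_{S(1)}(x)\cap\{H=1\},\qquad e_3\notin\partial^P\Gamma(x).$$
*Thus $\Gamma$ is Lipschitz and (1.2) holds $\mathcal H^{n-1}$-almost everywhere on $\{\Gamma=1\}$, while (1.3) fails on a subset of positive $\mathcal H^{n-1}$ measure.*

*Proof* The intervals $[20^{-i}/2,\,6\cdot20^{-i}]$, $i\ge1$, are disjoint. Define $\chi=20^{-i^2}$ on the $i$th interval and $\chi=1/20$ to the right of the first. In the gaps, interpolate by rescaled copies of one smooth monotone step function. Extend $\chi$ oddly.

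In the $i$th gap, the derivative of order $m$ is $O(20^{mi-i^2})$. Hence $\chi$ is smooth at $0$ as well. Let $H=\widetilde H_\chi$, as defined by (3.1) and (3.13). Since $|\chi|\le1/20$, condition (2.2) holds. Also $H(e_3)=1$.

Given $k$, choose $i$ so large that $b:=20^{-i}$ and $c:=20^{-i^2}$ satisfy
$$102\,kc/b\le2^{-k}\varepsilon.$$
For integers $N\ge2k/c$, put
$$\ell:=\frac{k}{bN^2},\qquad a:=2b\ell=\frac{2k}{N^2}.$$
Then $b+a/\ell=3b$, so the block is admissible for $H_\chi$ by Lemma 3.1(c).

By Lemma 3.1(a), all sub- and supergradients of $x_3+\underline\beta$ and $x_3+\overline\beta$ satisfy
$$|\xi_1|\le1,\qquad|\xi_2|\le3/20,\qquad\xi_3\ge19/20,$$
and their other coordinates vanish. They therefore lie in the cone $\{\xi_3\ge|\xi|/2\}$, where $H=H_\chi$. So the block is also admissible for $H$.

We have $a/c\le1/N$. Since $cN\ge1$, we also have
$$6\ell N\lceil16cN\rceil\le102\,\ell cN^2=102\,kc/b\le2^{-k}\varepsilon.$$
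Thus Lemma 3.2 applies. Let $x_3=0$ and $x_2\in F$. Then $\Gamma(x)=1$, and $e_3\in N^P_{S(1)}(x)$ because $S(1)\subset\{x_3\le0\}$. By (3.4), there are points $y^k\to x$, $y^k\ne x$, with
$$\Gamma(y^k)-\Gamma(x)-\langle e_3,y^k-x\rangle\le-\frac{k}{N_k^2}\le-\frac{k}{16}|y^k-x|^2.$$
Hence $e_3\notin\partial^P\Gamma(x)$. The assertion about (1.2) follows from Theorem 3.2. □

**Remark 4.1** We do not settle whether the $C^1$ hypothesis in Theorem 3.2 can be removed, or whether Hölder continuity of some order in $[1/2,1)$ can replace the Lipschitz hypothesis. The examples in Theorems 3.1, 3.3 and 4.1 use three variables and do not address the planar case.
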